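# A Short Proof of Ekeland's Variational Principle in Cone Pseudo-Quasimetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Bao–Soubeyran version of Ekeland's variational principle in cone pseudo-quasimetric spaces, under their boundedness, nonempty intersection and scalarized convergence conditions. It consists of one recursion and one estimate. The recursion selects a nearly longest move among those that become available later, so neither symmetry nor uniqueness of limits is needed. "Strictly decreasing" is understood in the Pareto sense. We show that the principle is false if this term refers to the interior of the cone, and we prove a weaker version for that reading. The supplementary assertion on strict minimality is false as printed. We prove it under either of two additional conditions.

**Key words and phrases.** Variational principles, Cone pseudo-quasimetric, Generalized Picard sequences, Ordering principles, Group dynamics.

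**MSC.** 49J53, 90C29.

## 1 Introduction

Ekeland's variational principle (abbr. EVP) [1] states that a proper lower semicontinuous function, bounded below on a complete metric space, acquires a strict minimizer after a small perturbation by the distance. Bao and Soubeyran [2, Theorem 3.2] formulated a version in which the objective and the distance are both vector-valued. Their distance need not be symmetric and may vanish between distinct points. They were motivated by groups whose members each bear their own cost of changing position. All our references are to the preprint [2]; we have not compared it with the journal version [3].

Two lines of earlier work are close to ours.

- i) The method of Dancs, Hegedüs and Medvegyev [4] takes, at each stage, a nearly longest admissible move *from the current point*. It yields short proofs when the distance is symmetric (Hamel and Zălinescu [5, Theorem 3.7]) or when forward limits are unique (Bao and Théra [6, Theorem 4.5]). It is also the method of [2], where neither property is available for the main assertion. There it can lead to a point that violates the conclusion (Example 3.7).

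- ii) Ordering principles descending from Brézis and Browder [7], such as those of Altman [8], Turinici [9] and Kang and Park [10], produce maximal points from conditions on monotone sequences. The idea of controlling the distances of *all ordered pairs* beyond a given point belongs to this line of work.

We combine the two by applying the selection of i) to the pairs of ii). A single inequality then gives the Cauchy property, the convergence and the minimality of the limit.

The statement in [2] requires three corrections, each forced by a counterexample in Section 3.

1. The term "strictly-$\Theta$-decreasing" is not defined in [2], and the proof there uses the order given by $\operatorname{int}\Theta$. With that meaning the theorem is false. We use the strict part of the Pareto order and obtain conclusions (i) and (ii) of [2] in full. Proposition 3.3 treats the other meaning.
2. The exceptional set in (ii) is described in [2] both as $\{y\mid q(x_*,y)=0\}$ and as $\{y\mid q_\Theta(x_*,y)=\mathbf 0\}$. These sets agree for pointed cones. In general the first must be used.
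3. The uniqueness condition (H4), imposed on strictly decreasing sequences only, does not imply the strict conclusion (ii′). We prove an alternative under (H4) as printed, and deduce (ii′) under either of two additional conditions.

Section 2 collects the definitions and two elementary lemmas. Section 3 contains the proof, the examples and a comparison with earlier arguments. Section 4 returns to groups.

## 2 Basic Definitions and Preliminaries

### 2.1 Ordering cones

Throughout, $Z$ is a real topological vector space, $\Theta\ne Z$ is a closed convex cone with nonempty interior, and $\mathbf e\in\operatorname{int}\Theta$. The cone need not be pointed or normal. We write

- $a\le b$ if $b-a\in\Theta$;
- $a\prec b$ if $a\le b$ and $b\not\le a$;
- $a<_\Theta b$ if $b-a\in\operatorname{int}\Theta$.

For a pointed cone, $a\prec b$ means that $a\le b$ and $a\neq b$. Transitivity of $\le$ gives

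$$a\le b\prec c\ \Longrightarrow\ a\prec c. \tag{1}$$

The same implication holds for $<_\Theta$, because $\operatorname{int}\Theta+\Theta\subset\operatorname{int}\Theta$. This inclusion also shows that $\operatorname{int}\Theta\cap(-\Theta)=\emptyset$. Otherwise $\mathbf 0\in\operatorname{int}\Theta$, and so $\Theta=Z$.

The scalarization functional of Gerth and Weidner [11] is
$$s(z):=\inf\{t\in\mathbb R\mid z\le t\mathbf e\}.$$

**Lemma 2.1. (scalarization).** *Let $z\in\Theta$.*

(a) *We have $0\le s(z)<\infty$, and $s(z)=0$ if and only if $z\le\mathbf 0$.*

(b) *If $s(z)<\varepsilon$, then $z\le\varepsilon\mathbf e$. If $z\le\varepsilon\mathbf e$, then $s(z)\le\varepsilon$.*

**Proof.** Part (b) follows from the definition. For large $t$ we have $\mathbf e-z/t\in\Theta$, so $s(z)<\infty$. If $\mathbf 0\le z\le t\mathbf e$ with $t<0$, then $\mathbf e\in-\Theta$, which is impossible. Thus $s(z)\ge0$, with equality when $z\le\mathbf 0$. Conversely, if $s(z)=0$, then $\varepsilon\mathbf e-z\in\Theta$ for all $\varepsilon>0$, and closedness gives $z\le\mathbf 0$. □

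### 2.2 Cone pseudo-quasimetric spaces

**Definition 2.2. (cone pseudo-quasimetrics).** A *cone pseudo-quasimetric* on a nonempty set $X$ is a map $q_\Theta:X\times X\to\Theta$ such that
$$q_\Theta(x,x)=\mathbf 0,\qquad q_\Theta(x,z)\le q_\Theta(x,y)+q_\Theta(y,z)\qquad\forall x,y,z\in X.$$
We put $q:=s\circ q_\Theta$ and $\overline{\{x\}}:=\{y\in X\mid q(x,y)=0\}$.

**Definition 2.3. (forward notions).** A sequence $\{x_n\}$ is *forward convergent* to $x$ if $q(x_n,x)\to0$. It is *forward Cauchy* if $\sup_{m\ge n}q(x_n,x_m)\to0$. The space is *forward-forward complete* if each forward Cauchy sequence has a forward limit.

These notions may equally be defined by requiring the vector distances to be eventually $<_\Theta\mathbf c$ for each $\mathbf c\in\operatorname{int}\Theta$. This follows from Lemma 2.1(b), since $\varepsilon\mathbf e\in\operatorname{int}\Theta$ for all $\varepsilon>0$ and $\varepsilon\mathbf e<_\Theta\mathbf c$ for small $\varepsilon>0$.

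Given $f:X\to Z$ and $\lambda>0$, define
$$S(x):=\{u\in X\mid f(u)+\lambda q_\Theta(x,u)\le f(x)\}.$$

**Lemma 2.4. (nested sections).** *We have $x\in S(x)$. If $u\in S(x)$, then $f(u)\le f(x)$ and $S(u)\subset S(x)$.*

**Proof.** The first two claims hold because $q_\Theta(x,x)=\mathbf 0$ and $q_\Theta(x,u)\in\Theta$. For $v\in S(u)$,
$$f(v)+\lambda q_\Theta(x,v)\le f(v)+\lambda q_\Theta(u,v)+\lambda q_\Theta(x,u)\le f(u)+\lambda q_\Theta(x,u)\le f(x).\qquad\square$$

## 3 The Variational Principle

**Definition 3.1. (generalized Picard sequences).** A sequence $\{x_n\}_{n\ge0}$ is *generalized Picard* if $x_{n+1}\in S(x_n)$ for all $n$. By Lemma 2.4 it is then *$\Theta$-decreasing*, that is, $f(x_{n+1})\le f(x_n)$ for all $n$. It is *strictly $\Theta$-decreasing* if $f(x_{n+1})\prec f(x_n)$ for all $n$.

**Theorem 3.2. (EVP in cone pseudo-quasimetric spaces).** *Let $q_\Theta$ be a cone pseudo-quasimetric on $X$, and let $f:X\to Z$, $\lambda>0$ and $x_0\in X$. Assume:*

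- (H1) **(boundedness)** *There is $\underline z\in Z$ with $\underline z\le f(x)$ for all $x\in S(x_0)$.*
- (H2) **(nonempty intersection)** *For each strictly $\Theta$-decreasing forward Cauchy generalized Picard sequence $\{w_n\}\subset S(x_0)$, there is $y\in X$ with $S(y)\subset S(w_n)$ for all $n$.*
- (H3) **(scalarized convergence)** *If $\{w_n\}\subset S(x_0)$ is generalized Picard and the partial sums of $\sum_n q_\Theta(w_n,w_{n+1})$ are bounded above in $Z$, then $q(w_n,w_{n+1})\to0$.*

*Then some $\Theta$-decreasing forward Cauchy generalized Picard sequence $\{x_n\}$ starting at $x_0$ forward converges to a point $x_*\in\bigcap_nS(x_n)$ such that*

(i) $f(x_*)+\lambda q_\Theta(x_0,x_*)\le f(x_0)$;

(ii) $f(x)+\lambda q_\Theta(x_*,x)\not\le f(x_*)$ *for all* $x\in X\setminus\overline{\{x_*\}}$.

*Suppose also:*

- (H4) **(uniqueness)** *Each sequence as in* (H2) *has at most one forward limit.*

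*Then at least one of the following holds:*

(ii′) $f(x)+\lambda q_\Theta(x_*,x)\not\le f(x_*)$ *for all* $x\ne x_*$;

(iii) $f(x_*)\le f(x)$ *for all* $x\in S(x_*)$.

*Moreover,* (ii′) *holds if* (H4) *is supplemented by either of these conditions:*

(a) *constant sequences in $S(x_0)$ also have at most one forward limit;*

(b) *no distinct $u,v\in S(x_0)$ satisfy both $q(u,v)=0$ and $f(u)\le f(v)\le f(u)$.*

**Proof.** Let $T(x):=\{u\in S(x)\mid f(u)\prec f(x)\}$. By Lemma 2.4 and (1), $S(u)\subset T(x)$ whenever $u\in T(x)$.

Given $x_n$, stop if $T(x_n)=\emptyset$. Otherwise put
$$d_n:=\sup\{q(u,v)\mid u\in T(x_n),\ v\in S(u)\}\in[0,\infty],$$
and choose $u_n\in T(x_n)$ and $x_{n+1}\in S(u_n)$ with
$$q(u_n,x_{n+1})\ge\min\{1,d_n/2\}. \tag{2}$$
Since $S(x_{n+1})\subset S(u_n)\subset T(x_n)$, we have
$$q(u,v)\le d_n\qquad\text{for all } u\in S(x_{n+1}),\ v\in S(u). \tag{3}$$

**Case 1.** *The recursion stops.* Call the last point $x_*$ and continue the sequence constantly. As $T(x_*)=\emptyset$, (iii) holds. Hence every $x\in S(x_*)$ satisfies $\lambda q_\Theta(x_*,x)\le f(x_*)-f(x)\le\mathbf 0$, and so $q(x_*,x)=0$.

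**Case 2.** *The recursion never stops.* The interlaced sequence $\{w_j\}=(x_0,u_0,x_1,u_1,\dots)$ is generalized Picard. Telescoping and (H1) give
$$\lambda\sum_{j<m}q_\Theta(w_j,w_{j+1})\le f(x_0)-f(w_m)\le f(x_0)-\underline z .$$
By (H3), $q(u_n,x_{n+1})\to0$. Therefore $d_n\to0$ by (2).

The sequence $\{x_n\}$ is generalized Picard and strictly $\Theta$-decreasing, since $x_{n+1}\in T(x_n)$. It is forward Cauchy, since (3) gives $q(x_{n+1},x_m)\le d_n$ for $m>n$. By (H2) there is $x_*$ with $x_*\in S(x_*)\subset S(x_n)$ for all $n$. For any $x\in S(x_*)$, inequality (3) gives
$$q(x_{n+1},x)\le d_n\quad\text{and}\quad q(x_*,x)\le d_n\qquad\text{for all } n.$$
Thus every $x\in S(x_*)$, including $x_*$, is a forward limit of $\{x_n\}$ and satisfies $q(x_*,x)=0$. Under (H4) it follows that $S(x_*)=\{x_*\}$, which is (ii′).

In both cases $x_*\in S(x_0)$ and $S(x_*)\subset\overline{\{x_*\}}$. These inclusions are (i) and (ii).

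Finally, (a) gives $\overline{\{x_*\}}=\{x_*\}$, so that (ii) becomes (ii′). Under (b), assertions (ii) and (iii) together force $S(x_*)=\{x_*\}$. □

The same recursion applies when strict decrease refers to the interior of the cone.

**Proposition 3.3. (the interior order).** *Assume* (H1) *and* (H3)*. Assume* (H2) *only for sequences with $f(w_{n+1})<_\Theta f(w_n)$ for all $n$. Then the first assertion of Theorem 3.2 holds with* (ii) *restricted to those $x$ for which $q_\Theta(x_*,x)\in\operatorname{int}\Theta$. In particular,* (ii) *holds in full if $q(u,v)>0$ always implies $q_\Theta(u,v)\in\operatorname{int}\Theta$.*

**Proof.** Define $T$ with $<_\Theta$ in place of $\prec$. Case 2 is unchanged and gives (ii) in full. This implies the restricted form, because $q_\Theta(x_*,x)\in\operatorname{int}\Theta$ forces $q(x_*,x)>0$ by Lemma 2.1(a). In Case 1, a point $x\in S(x_*)$ with $q_\Theta(x_*,x)\in\operatorname{int}\Theta$ would belong to the empty set $T(x_*)$. □

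The sufficient condition for (H2) in [2, Proposition 3.8] does not involve strictness, so it is unaffected by our choice of order. We include the argument.

**Corollary 3.4. (complete spaces).** *Assume* (H1)*,* (H3) *and forward-forward completeness. Assume also:*

- (L) *If a $\Theta$-decreasing sequence $\{w_n\}\subset S(x_0)$ forward converges to $y$, then $f(y)\le f(w_n)$ for all $n$.*

*Then there is $x_*$ satisfying* (i) *and* (ii).

**Proof.** Let $\{w_n\}\subset S(x_0)$ be forward Cauchy and generalized Picard, with forward limit $y$. Fix $n$ and $\varepsilon>0$. For large $m\ge n$,
$$f(y)+\lambda q_\Theta(w_n,y)\le f(w_m)+\lambda q_\Theta(w_n,w_m)+\lambda q_\Theta(w_m,y)\le f(w_n)+\lambda\varepsilon\mathbf e .$$
Letting $\varepsilon\to0$ gives $y\in S(w_n)$, since $\Theta$ is closed. Hence (H2) holds by Lemma 2.4, and Theorem 3.2 applies. □

The next two examples justify the corrections listed in Section 1. In all examples $\lambda=1$ and $\mathbb N=\{0,1,2,\dots\}$.

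**Example 3.5. (the interior order does not suffice).** Let $X=\mathbb N$, $Z=\mathbb R^2$, $\Theta=\mathbb R^2_+$, $\mathbf e=(1,1)$, and
$$f(n)=(2^{-n},0),\qquad q_\Theta(n,m)=(|2^{-n}-2^{-m}|,0).$$
Conditions (H1) and (H3) hold. No two values of $f$ are related by $<_\Theta$, so (H2) and (H4) are vacuous under the interior reading. Yet $n+1\in S(n)$ and $q(n,n+1)>0$ for all $n$. Thus no point satisfies (ii).

**Example 3.6. (two-point spaces).** Let $X=\{a,b\}$ and $f\equiv\mathbf 0$. There are no strictly decreasing sequences, so (H2) and (H4) hold.

— Take $Z=\mathbb R$, $\Theta=\mathbb R_+$ and $q_\Theta\equiv0$. Then (H1) and (H3) hold and $S(a)=S(b)=X$. Thus (ii′) fails at both points.

— Take $Z=\mathbb R^2$, $\Theta=\mathbb R_+\times\mathbb R$, $\mathbf e=(1,0)$ and $q_\Theta(a,b)=q_\Theta(b,a)=(0,1)$. Again (H1) and (H3) hold and $S(a)=S(b)=X$. Here $\{y\mid q_\Theta(x,y)=\mathbf 0\}=\{x\}$, so (ii) would fail at both points with this exceptional set.

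The last example explains why (2) selects a pair of points.

**Example 3.7. (moves from the current point do not suffice).** Let $Z=\mathbb R$, $\Theta=\mathbb R_+$ and $\mathbf e=1$. Order $X=\mathbb N\cup\{a,b\}$ by $0<1<2<\dots<a<b$. Put $g(n)=2^{-n}$ and $g(a)=g(b)=0$, and define
$$q(x,y)=\begin{cases}2&\text{if } x>y,\\ 1&\text{if }(x,y)=(a,b),\\ g(x)-g(y)&\text{otherwise,}\end{cases}\qquad f(x)=\begin{cases}1+g(x)&\text{if }x\ne b,\\0&\text{if }x=b.\end{cases}$$
The triangle inequality is clear if one of the two steps goes backward. For $x\le y\le z$ it follows by telescoping $g$, apart from the trivial case $(x,z)=(a,b)$. One has $S(x)=\{y\mid y\ge x\}$, and (H1)–(H3) hold, with $y=b$ in (H2).

The sequence $x_n=n$ obeys the rule used in [2], namely
$$q(x_n,x_{n+1})\ge\sup_{x\in S(x_n)}q(x_n,x)-2^{-n}.$$
The point $a$ is a forward limit, and $S(a)\subset S(x_n)$ for all $n$. It is therefore an admissible choice of $x_*$ in step (d) of that proof. However, $b\in S(a)$ and $q(a,b)=1$, so $a$ violates (ii).

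**Remark 3.8. (comparisons).**

(a) The proof in [2] draws on a six-part scalarization lemma and on the triangle inequality for $q$. Its Cauchy step sums the series $\sum q(x_n,x_{n+1})$, whose convergence (H3) does not assert. Its last step meets the obstruction in Example 3.7. Above, inequality (3) replaces both steps. No scalar series is summed, and the triangle inequality for $q$ is never used.

(b) Pseudometric ordering principles provide another route. The form of Turinici's principle recalled in [12, Proposition 3] assumes a symmetric distance and an upper bound for every ascending sequence, so it does not apply as stated. The customary argument for nonsymmetric versions, which we associate with [9, 10], uses two recursions. The first shows by contradiction that, for each $\varepsilon>0$, there is a later point beyond which all moves have length at most $\varepsilon$. The second lets $\varepsilon$ tend to zero. One must then account for the restriction of (H2) to strictly decreasing sequences. Rule (2) performs all three tasks at once.

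(c) Nearly maximal selection goes back to [4], and its truncation at $1$ appears in the alternative proof of [5, Theorem 3.7]. The restriction to strictly monotone sequences in the Brézis–Browder principle is credited to Ursescu in [5, Remark 3.1]. Our contribution to the method is the selection over pairs $u\in T(x_n)$, $v\in S(u)$.

## 4 An Application to Group Dynamics

Consider the model of [2, Section 4] for a finite group $J$. Member $j$ has a dissatisfaction function $f^j:X\to\mathbb R$ and an inconvenience to change $I^j$, which is a real-valued pseudo-quasimetric on $X$. A change from $x$ to $y$ is *worthwhile* if
$$f^j(x)-f^j(y)\ge\lambda I^j(x,y)\qquad\text{for all } j\in J.$$
Take $Z=\mathbb R^J$, $\Theta=\mathbb R^J_+$, $\mathbf e=(1,\dots,1)$, $f=(f^j)$ and $q_\Theta=(I^j)$. Then $q=\max_jI^j$, and $S(x)$ is the set of worthwhile changes from $x$.

**Corollary 4.1. (variational traps).** *Suppose that each $f^j$ is bounded below, that $(X,q)$ is forward-forward complete, and that* (L) *holds. Then there is a worthwhile change from $x_0$ to a position $x_*$ such that every worthwhile change from $x_*$ has zero inconvenience for every member.*

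**Proof.** Condition (H1) is immediate. A nonnegative real series with bounded partial sums has terms tending to zero. Applying this to each of the finitely many coordinates gives (H3). Now use Corollary 3.4. □

In this model, $f(y)\prec f(x)$ says that some member gains and none loses, whereas $f(y)<_\Theta f(x)$ requires every member to gain. Example 3.5 describes a group of two in which one member keeps improving while the other is indifferent.

## 5 Conclusions

With strict decrease understood in the Pareto sense, conclusions (i) and (ii) of the Bao–Soubeyran principle follow from (H1)–(H3) by the recursion (2) and the estimate (3). The same recursion gives (ii′) under (H4) together with (a) or (b), and a weaker principle for the interior order. Examples 3.5 and 3.6 show that these qualifications cannot simply be dropped.
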